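# Learning nonlinear controllers with a fixed basis: a short proof of the asymptotic stability condition

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short, self-contained proof of the main theorem of Fagiano and Novara [1, Theorem 4]. The theorem says that a controller learned by their algorithm, from dense closed-loop data with bounded noise, satisfies a sufficient condition for stability in the limit. The proof in [1] combines two convergence theorems with an argument from [2] that it does not reproduce. Here a single lemma, applied three times, replaces all three ingredients.

The statement in [1] leaves open how the design choices depend on the number $N$ of data. We keep its hypotheses, including feasibility of the design problem. We take the basis functions to be fixed and let the radius used for noise estimation tend to zero. The stability inequality then holds in the limit, and it is strict provided that the design margin does not vanish. An example shows that the statement in [1] becomes false if any one of these three provisions is dropped.

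## 2 Problem formulation

Throughout, $\|\cdot\|$ is the $\infty$-norm, $B_r$ is the closed ball of radius $r$ about the origin, and $\operatorname{Lip}F$ is the least Lipschitz constant of $F$.

Let $Y\subset\mathbb R^{n_y}$ and $E_s\subset\mathbb R^{n_e}$ be compact, and let $U$ be a compact interval. An unknown plant $f:Y\times U\times E_s\to Y$ is driven by an unknown controller $\kappa:Y\to U$:
$$
y(t+1)=f(y(t),u(t),e_s(t)),\qquad u(t)=\kappa(y(t)).
$$
The closed-loop map is $g(y,e)\doteq f(y,\kappa(y),e)$.

**Assumption 1** ([1, Assumptions 1–2]). The maps $f$ and $\kappa$ are Lipschitz continuous. □

The relevant constants are
$$
\gamma_f\doteq\sup_{y,e}\operatorname{Lip}f(y,\cdot,e),\qquad
\gamma_{g,y}\doteq\sup_e\operatorname{Lip}g(\cdot,e),\qquad
\gamma_{g,e}\doteq\sup_y\operatorname{Lip}g(y,\cdot).
$$
As in [1], we take $\gamma_f>0$, and we let $\mathfrak f$ and $\mathfrak g$ be sections $f(y,\cdot,e)$ and $g(\cdot,e)$ at which the first two suprema are attained. Thus $\operatorname{Lip}\mathfrak f=\gamma_f$ and $\operatorname{Lip}\mathfrak g=\gamma_{g,y}$.

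Noisy measurements $\tilde u_k,\tilde y_k$ of the input and output give three regressions, which define the noise terms $d_k$, $v_{f,k}$ and $v_{g,k}$:
$$
\tilde u_k=\kappa(\tilde y_k)+d_k,\qquad
\tilde y_{k+1}=\mathfrak f(\tilde u_k)+v_{f,k},\qquad
\tilde y_{k+1}=\mathfrak g(\tilde y_k)+v_{g,k}.\tag{1}
$$

**Assumption 2** ([1, Assumptions 4–7]). The sequences $(\tilde y_k,d_k)$, $(\tilde u_k,v_{f,k})$ and $(\tilde y_k,v_{g,k})$ lie in, and are dense in, the sets $Y\times B_\varepsilon$, $U\times B_{\varepsilon_f}$ and $Y\times B_{\varepsilon_g}$, respectively. □

In particular, each noise comes arbitrarily close to its bound. This is the tightness property of [2]; see [4] for a probabilistic counterpart.

**Problem 1.** Show that the controller learned from the samples $k<N$ meets the stability condition (2) below for all large $N$. □

## 3 Theoretical results and computation

We first recall the stability condition and the algorithms of [1], and then state the asymptotic result.

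### 3.1 Closed loop stability analysis

For a Lipschitz controller $\hat\kappa$, put $\Delta\doteq\kappa-\hat\kappa$ and $\gamma_\Delta\doteq\operatorname{Lip}\Delta$.

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold, with $0\in Y$ and $0\in E_s$. Suppose that*
$$
\gamma_\Delta<\frac{1-\gamma_{g,y}}{\gamma_f},\tag{2}
$$
*so that $\gamma\doteq\gamma_{g,y}+\gamma_f\gamma_\Delta<1$. Then every trajectory of $y(t+1)=f(y(t),\hat\kappa(y(t)+e_y(t)),e_s(t))$ with $\|e_y(t)\|\le\varepsilon_y$ satisfies*
$$
\|y(t)\|\le\gamma^t\|y(0)\|+\frac{\gamma_{g,e}\sup_\tau\|e_s(\tau)\|+\|g(0,0)\|+\gamma_f|\Delta(0)|+\gamma_f\varepsilon_y\operatorname{Lip}\hat\kappa}{1-\gamma}.
$$

*Proof.* See the Appendix. □

### 3.2 Learning algorithm

Let $\varphi_1,\dots,\varphi_M:Y\to U$ be Lipschitz basis functions. For $a\in\mathbb R^M$, define the residuals $r_k(a)\doteq\tilde u_k-\sum_i a_i\varphi_i(\tilde y_k)$. Given a tolerance $\alpha\ge1$, a noise estimate $\hat\varepsilon$ and a slope $c\ge0$, consider the following constraints for all $k,l<N$:
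$$
\text{(a)}\ \ |r_k(a)|\le\alpha\hat\varepsilon,\qquad\qquad
\text{(b)}\ \ |r_k(a)-r_l(a)|\le c\,\|\tilde y_k-\tilde y_l\|+2\hat\varepsilon .
$$

**Algorithm 1** ([1, Algorithm 1]). Controller learning.

1. Apply Algorithm 2 below to the regressions (1). Keep the noise estimate $\hat\varepsilon$ from the first, and the slope estimates $\hat\gamma_f$ and $\hat\gamma_{g,y}$ from the other two.
2. Choose $\gamma'\ge0$ with $\hat\gamma_{g,y}+\hat\gamma_f\gamma'<1$.
3. Let $a^1$ minimize $\|a\|_1$ subject to (a) and (b) with $c=\gamma'$.
4. Let $(\hat a,\gamma^s)$ minimize $c$ over the pairs $(a,c)$, $c\ge0$, that satisfy (a), (b) and $\operatorname{supp}a\subseteq\operatorname{supp}a^1$. Return $\hat\kappa=\sum_i\hat a_i\varphi_i$. □

If step 3 is feasible, then $(a^1,\gamma')$ is feasible for the linear program in step 4. Hence
$$
\gamma^s\ge0,\qquad \hat\gamma_{g,y}+\hat\gamma_f\gamma^s<1.\tag{3}
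$$

### 3.3 Parameter estimation

Each regression in (1) has the form $z_k=F(w_k)+e_k$.

**Algorithm 2** ([1, Algorithms 2–3]). Noise bound and Lipschitz constant estimation.

1. Choose a radius $\rho>0$. With $J_k\doteq\{i<N:\|w_i-w_k\|\le\rho\}$, set
$$
\hat\varepsilon\doteq\frac1{2N}\sum_{k<N}\max_{i,j\in J_k}\|z_i-z_j\|.
$$
2. Let $\hat\gamma$ be the least $c\ge0$ such that
$$
\|z_k-z_l\|\le c\,\|w_k-w_l\|+2\hat\varepsilon\qquad(k,l<N,\ w_k\ne w_l).\tag{4}
$$
□

Related noise-corrected slope estimates appear in set membership validation [5] and in Lipschitz interpolation [6].

### 3.4 Asymptotic analysis

A subscript $N$ now indicates the number of data. Constraint (b) and inequality (4) have the same form, and the following lemma handles both.

**Lemma 1.** *Let $(w_k,e_k)_{k\ge0}$ be a dense sequence in $W\times B_\varepsilon$, where $W\subset\mathbb R^n$ and $B_\varepsilon\subset\mathbb R^m$. Let $V$ be a finite-dimensional space of Lipschitz maps $W\to\mathbb R^m$. For $N$ in an infinite set of positive integers, let $F_N\in V$ and $c_N,\varepsilon_N\ge0$, with $(c_N)$ bounded and $\limsup\varepsilon_N\le\varepsilon$. If*
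$$
\|F_N(w_k)+e_k-F_N(w_l)-e_l\|\le c_N\|w_k-w_l\|+2\varepsilon_N\qquad(k,l<N,\ w_k\ne w_l),\tag{5}
$$
*then $\limsup\,(\operatorname{Lip}F_N-c_N)\le0$.*

*Proof.* See the Appendix. □

**Theorem 2** ([1, Theorem 4], with the dependence on $N$ made explicit). *Let Assumptions 1–2 hold, and let steps 2–3 of Algorithm 1 be feasible for all large $N$. Let the basis be independent of $N$, and let the radii in Algorithm 2 tend to zero. Put*
$$
\theta\doteq\limsup_{N\to\infty}\,\bigl(\hat\gamma_{g,y,N}+\hat\gamma_{f,N}\,\gamma^s_N\bigr),
$$
*so that $\theta\le1$ by (3). Then each $\Delta_N=\kappa-\hat\kappa_N$ is Lipschitz on $Y$, its constant satisfies $\gamma_{\Delta,N}\le\gamma^s_N+o(1)$, and*
$$
\limsup_{N\to\infty}\gamma_{\Delta,N}\le\limsup_{N\to\infty}\gamma^s_N\le\frac{\theta-\gamma_{g,y}}{\gamma_f}.\tag{6}
$$
*In particular, if $\theta<1$, the right-hand side is strictly less than $(1-\gamma_{g,y})/\gamma_f$, and (2) holds for all large $N$.*

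*Proof.* See the Appendix. □

The condition $\theta<1$ holds whenever step 2 is carried out with a margin independent of $N$, however small. The radii may tend to zero at any rate; the proof of [1, Theorem 2] also takes them arbitrarily small.

The idea of cancelling the allowance $2\varepsilon$ with two opposite extreme noise values comes from the proof of [1, Theorem 3]. Two further observations shorten the argument.

- **The estimates need not converge.** Overestimating a plant constant only tightens the design, and underestimating a noise bound only tightens (b) and (4). One-sided bounds therefore suffice, and the bound for the noise is immediate.
- **The limit in $N$ can be taken first, with the sample indices fixed.** A standard compactness argument allows this. Density is then used on a single limit function, so there is no need to follow the points where $\Delta_N$ is steepest.

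The journal version [3] of [1] reports the stability condition for a finite number of data. The comparison above is with [1]: the proofs in [2] and [3] were not consulted, and none of their results is used.

**Example: none of the three provisions can be dropped.**

Let $Y=U=[-1,1]$, $E_s=[-\frac12,\frac12]$ and
$$
\kappa(y)=\tfrac23y,\qquad f(y,u,e)=\operatorname{sat}(\tfrac34u+e),
$$
where $\operatorname{sat}$ is the projection onto $[-1,1]$. Then $g(y,e)=y/2+e$, $\gamma_f=3/4$ and $\gamma_{g,y}=1/2$, so the threshold in (2) is $2/3$. The Appendix constructs one data sequence satisfying Assumption 2 on which Algorithm 1 is feasible in each of the following cases.

1. **Fixed radius.** The basis is $\{1\}$ and $\rho\in(0,1]$ is fixed. Then $\theta<1$, but $\limsup\gamma^s_N<2/3=\gamma_{\Delta,N}$.
2. **Vanishing margin.** The basis is $\{1\}$ and $\rho_N\to0$ slowly. All hypotheses of Theorem 2 hold, but $\theta=1$ and $\gamma_{\Delta,N}=2/3$ for every $N$.
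3. **Varying basis.** The radii are as in case 2, and the basis is one function depending on $N$. Then $\theta\le1/2$ and $\gamma^s_N=0$ for large $N$, but $\gamma_{\Delta,N}\to\infty$.

## Appendix

*Proof of Theorem 1.* At any time $t$,
$$
\|y(t+1)\|\le\|g(y,e_s)\|+\gamma_f|\hat\kappa(y+e_y)-\kappa(y)|.
$$
The first term is at most $\gamma_{g,y}\|y\|+\gamma_{g,e}\|e_s\|+\|g(0,0)\|$. The absolute value is at most $\varepsilon_y\operatorname{Lip}\hat\kappa+|\Delta(0)|+\gamma_\Delta\|y\|$. Iterating and summing the geometric series gives the bound. □

*Proof of Lemma 1.* Subtracting constants changes neither (5) nor the conclusion, so assume that all members of $V$ vanish at $w_0$. Then $\operatorname{Lip}$ is a norm on $V$.

By (5) with $l=0$, the sequence $(F_N(w_k))_N$ is bounded for each $k$. By density, only the zero map vanishes at every $w_k$. As $V$ is finite-dimensional, finitely many of these points already determine a member of $V$. Hence $(F_N)$ is bounded in $V$.

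Pass to a subsequence that realizes the upper limit in the claim and along which $F_N\to F$ in $V$ and $c_N\to c$. Letting $N\to\infty$ in (5), with $k$ and $l$ fixed, gives
$$
\|F(w)-F(w')+e-e'\|\le c\,\|w-w'\|+2\varepsilon
$$
for any two samples $(w,e)$ and $(w',e')$ with $w\ne w'$. By density and continuity, this holds for any two points of $W\times B_\varepsilon$ with $w\ne w'$.

If $D\doteq F(w)-F(w')\ne0$, take $e=-e'=\varepsilon D/\|D\|$. The left-hand side becomes $\|D\|+2\varepsilon$, so $\|D\|\le c\|w-w'\|$. Therefore $\operatorname{Lip}F_N-c_N\to\operatorname{Lip}F-c\le0$. □

*Proof of Theorem 2.* Consider any of the three regressions $z_k=F(w_k)+e_k$, and write $\varepsilon$ for its noise bound. For $i,j\in J_k$ we have $\|z_i-z_j\|\le2\varepsilon+2\rho_N\operatorname{Lip}F$. Hence
$$
\hat\varepsilon_N\le\varepsilon+\rho_N\operatorname{Lip}F,\tag{7}
$$
and each noise estimate meets the requirement of Lemma 1.

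*The plant.* Inequality (4) is (5) with $F_N=F$ and $c_N=\hat\gamma_N$. Applied along any subsequence on which $\hat\gamma_N$ has a finite limit, Lemma 1 shows that this limit is at least $\operatorname{Lip}F$. Taking $F=\mathfrak f$ and $F=\mathfrak g$, we get
$$
\liminf\hat\gamma_{f,N}\ge\gamma_f,\qquad\liminf\hat\gamma_{g,y,N}\ge\gamma_{g,y}.
$$
Since $\gamma^s_N\ge0$, for every $\eta\in(0,\gamma_f)$ and all large $N$ we have
$$
(\gamma_{g,y}-\eta)+(\gamma_f-\eta)\gamma^s_N\le\theta+\eta .
$$
Thus $(\gamma^s_N)$ is bounded, and letting $\eta\to0$ gives the second inequality in (6).

*The controller.* Since $r_k(\hat a_N)=\Delta_N(\tilde y_k)+d_k$, constraint (b) gives (5) with $F_N=\Delta_N$, $c_N=\gamma^s_N$ and $V=\operatorname{span}\{\kappa,\varphi_1,\dots,\varphi_M\}$. Lemma 1 yields $\gamma_{\Delta,N}\le\gamma^s_N+o(1)$, and with it the first inequality in (6). □

*Remarks on the scope of the proof.*

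- Algorithm 2 is written in [1] for scalar outputs. If it is run componentwise and the largest slope is kept, the plant step applies to each component.
- If the measurements can leave $Y$ or $U$, and the maps are given Lipschitz extensions, take the members of $V$ to be defined on the closure of the sample points. The same proof bounds their Lipschitz constants on $W$.
- Finite dimension serves only to extract a subsequence converging in the Lipschitz norm. The numerical example in [1] uses $N$ Gaussians of a fixed width. Such a basis is covered if $\|\hat a_N\|_1$ stays bounded: the first and second derivatives of $\hat\kappa_N$ are then bounded on a ball containing $Y$, and the Arzelà–Ascoli theorem supplies the subsequence. No claim is made for that basis without this bound.

*Details of the Example.* Let $(s_k,t_k)\in[-1,1]^2$ be a sequence containing every finite word of rational pairs. Start at $y_0=0$ and take
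$$
e_s(k)=(s_k+t_k)/4,\qquad\tilde y_k=y_k,\qquad\tilde u_k=(2y_k+s_k)/3 .
$$
A long run of pairs $(x,x)$ brings $y_k$ arbitrarily close to $x$, and any rational pair can follow. So $(y_k,s_k,t_k)$ is dense in $[-1,1]^3$. With $\mathfrak f(u)=3u/4$ and $\mathfrak g(y)=y/2$, the noises are
$$
d_k=s_k/3,\qquad v_{f,k}=t_k/4,\qquad v_{g,k}=(s_k+t_k)/4.
$$
Assumption 2 therefore holds with $(\varepsilon,\varepsilon_f,\varepsilon_g)=(\frac13,\frac14,\frac12)$.

Each regression has the form $z=mw+e$ on $[-1,1]$ with $m>0$; again write $\varepsilon$ for its noise bound. Fix $\rho\in(0,1]$. The $\rho$-neighborhood of any sample in $[-1,1]$ contains an interval of length $\rho$. By compactness, the largest distance from a point of $[-1,1]\times B_\varepsilon$ to the first $N$ samples tends to zero. Using samples just inside the two ends of the interval, with noises near $-\varepsilon$ and $\varepsilon$, we obtain
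$$
\max_{i,j\in J_k}|z_i-z_j|\ge2\varepsilon+m\rho-o(1),
$$
uniformly in $k$. So there is $N(\rho)$ such that $2\hat\varepsilon_N\ge2\varepsilon+m\rho/2$ in all three regressions when $N\ge N(\rho)$. Since $|w_k-w_l|\le2$, it follows that
$$
|z_k-z_l|\le m(1-\rho/4)|w_k-w_l|+2\hat\varepsilon_N\qquad(k,l<N).\tag{8}
$$
In particular, $\hat\gamma_{g,y,N}+\frac23\hat\gamma_{f,N}\le1-\rho/4$. Step 2 thus allows $\gamma'\ge2/3$, and we take any such admissible value.

*Case 1.* By (8), every constant controller satisfies (b) with $c=\frac23(1-\rho/4)$, and (a) is feasible for a suitable $\alpha$. Hence $\gamma^s_N\le\frac23(1-\rho/4)$ for large $N$, and $\theta\le1-\rho/4$. But $\gamma_{\Delta,N}=\operatorname{Lip}\kappa=2/3$.

*Case 2.* Choose increasing integers $N_j\ge N(1/j)$, and let $\rho_N=1/j$ for $N_j\le N<N_{j+1}$. Feasibility follows as in case 1, and again $\gamma_{\Delta,N}=2/3$. Then (6) forces $\theta=1$.

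*Case 3.* Keep the radii of case 2 and take $\alpha=1$. Let the basis consist of one Lipschitz function $\varphi_N:Y\to U$ that agrees with $\kappa$ at the first $N$ samples and has $\operatorname{Lip}\varphi_N\ge N$. Since $\hat\varepsilon_N\ge\varepsilon$, the coefficient $a=1$ satisfies (a), and satisfies (b) with $c=0$.

By (7), $\hat\varepsilon_N\to1/3$. Also $\sup_k\tilde u_k=1$ and $|\kappa|\le2/3$. So for large $N$, constraint (a) forces $|a|\ge1/2$, and in particular $a^1\ne0$. Therefore $\gamma^s_N=0$ and $\theta\le1/2$, while $\gamma_{\Delta,N}\ge N/2-2/3$.

In all three cases the finitely many earlier values of $N$ can be made feasible too, by using the radius $2$ and the basis $\{1\}$ there. The slope estimates then vanish, and the midpoint of the range of the $\tilde u_k$ satisfies (a) and (b). □
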